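# Averaging Past the Cube Root: A Berry–Esseen Theorem and Near-Optimal Splitting for the Censored Multi-Category MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrically censored randomized response reveals a respondent's category only when a sensitive numerical value lies below a random threshold, and then only with probability $1-e^{-\epsilon}$. The category-wise distribution functions are estimated by the maximum likelihood estimator (MLE) for current status data with competing risks. Hu and Liu (2026) average this cube-root estimator over $M$ blocks and leave the choice of $M$ open. We determine it up to logarithmic factors.

With $n$ respondents and $K$ categories, put $N=n(1-e^{-\epsilon})/K$. Suppose that the categories have comparable sizes, that the data and threshold densities are positive and Lipschitz near an interior interval, and that $N$ exceeds a power of $\log n$. We prove that on this interval the normalized MLE is within Wasserstein distance $CN^{-1/3}\log^9n$ of its limit law, and that the exponent $1/3$ is optimal. The constant depends on neither $K$ nor $\epsilon$. It follows that, up to logarithms, the best number of blocks is $N^{2/5}$ and the average attains the minimax relative error $N^{-2/5}$ for these reports. With slightly fewer blocks, it gives asymptotically exact confidence bands for all categories at once. The main tool is a Marshall-type inequality for coupled convex minorants whose constant does not grow with $K$.

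## 1. Introduction

Local privacy removes the need for a trusted curator, at a large cost in accuracy. Utility-optimized local differential privacy (ULDP) lowers this cost by protecting only sensitive outputs (Murakami & Kawamoto, 2019). Hu and Liu (2026) apply the idea to a numerical value $X$, sensitive when large, that comes with a potentially identifying label $Y$. Their mechanism, asymmetrically censored randomized response (ACRR), suppresses the label whenever $X$ exceeds a random threshold. The reports form current status data with competing risks, and the MLE converges at rate $n^{-1/3}$.

To save computation, they split the sample into $M$ blocks and average the block estimators. They observe that this also improves accuracy, and predict an error of order $M^{-1/6}n^{-1/3}$ until bias takes over. They leave the bias and the optimal $M$ unresolved, and name averaging as a possible way past the cube-root rate.

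The difficulty is that the categories are coupled. For $K=1$, the MLE is the slope of one convex minorant, and an explicit formula converts a Gaussian approximation of the data into one for the estimator. For $K\ge2$, each category's minorant is taken of a process that contains all the other minorants. Errors can therefore feed back, and the direct contraction argument works only when more than half of the reports near the threshold of interest are censored.

We prove a stability inequality that holds for any positive censoring probability and every $K$ (Theorem 1). For smooth, comparably sized categories at interior thresholds, it has three consequences.

- The MLE approaches its limit law at speed $N^{-1/3}$ and has worst-case relative bias $N^{-2/3}$, both up to logarithms (Theorem 2).
- The worst-case relative error of the average is $M^{-1/6}N^{-1/3}+(M/N)^{2/3}$, up to a logarithmic factor in the second term (Theorem 3).
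- Gaussian inference is valid up to $M\approx N^{2/5}$, and can fail beyond it (Theorem 4).

These statements require blocks of at least polylogarithmic effective size. They allow $K$ to grow and $\epsilon$ to tend to zero. At $\epsilon=\infty$ they apply to ordinary competing-risks current status data.

### 1.1. Related works

Groeneboom, Maathuis and Wellner (2008a,b) established the local rate and the limit law of the competing-risks MLE for fixed $K$. Malov (2021) obtained a uniform rate. These results give no speed of convergence to the limit law and no quantitative second-order bound on the bias. To our knowledge, Theorem 2 is the first such result, even for $K=2$.

Averaging of cube-root estimators was studied by Banerjee, Durot and Sen (2019) for a single monotone function, and by Shi, Lu and Song (2018) for finite-dimensional M-estimators. For scalar isotonic regression, Dai et al. (2020) proved a bias bound of order $n^{-2/3}$, and Han and Kato (2022) proved a Berry–Esseen bound of order $n^{-1/3}$, both up to logarithms. We follow their general plan of Gaussian coupling, anti-concentration and symmetry. Theorem 1 replaces the explicit scalar formulas on which they rely.

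Theorem 1 is named after the inequality of Marshall (1970). Its proof uses a convex body with suitably flat faces, an idea from Dupuis and Ishii (1991), who used it for the Skorokhod problem. Our body is the base polytope of a submodular function (Edmonds, 1970). The energy argument is related to the uniqueness proof of Groeneboom et al. (2008b), and our inequality (8) is a finite-sample relative of their Proposition 2.5 and Corollary 2.6.

For fixed $K$, kernel smoothing also reaches the rate $n^{-2/5}$ (Groeneboom, Jongbloed & Witte, 2010; Li & Fine, 2013). Mechanisms that ask more than a threshold question can converge faster still (Liu, Chang & Hu, 2026). Our lower bounds concern estimation from ACRR reports.

### 1.2. Outline

Section 2 recalls the mechanism. Section 3 defines the estimators and states the stability inequality. Section 4 gives the statistical results, and Section 5 discusses implementation. All proofs are in the Appendix.

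## 2. Preliminaries

Each respondent holds an independent copy of $(X,Y)\in[0,1]\times\{1,\dots,K\}$. The targets are
$$F_k(t)=\mathbb P(X\le t,\ Y=k),\qquad k=1,\dots,K.$$

**Definition 1** (ACRR; Hu & Liu, 2026). Let $\epsilon\in(0,\infty]$ and $r=1-e^{-\epsilon}$. The respondent receives an independent threshold $T\sim G$. If $X\le T$, the report is $S=Y$ with probability $r$. In all other cases it is $S=0$.

Given $T=t$, the report probabilities are
$$p_k(t)=rF_k(t)\quad(k\ge1),\qquad p_0(t)=1-\sum_{k\ge1}p_k(t).$$
Throughout, $k$ ranges over $\{1,\dots,K\}$ and $s$ over $\{0,\dots,K\}$. We write
$$a=r/K,\qquad N=na.$$
Thus $N$ is the effective sample size per category. Everything below is post-processing of the reports, so their privacy guarantee is unchanged.

## 3. Methodology

### 3.1. Problem Formulation

Fix $\rho\in(0,1/4]$ and an interval $I=[t_-,t_+]$. Write $I_w=[t_--w,t_++w]$, and suppose that $I_\rho\subset[0,1]$.

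**(A1)** $G$ is continuous and $KF_k(1)\le1/\rho$ for every $k$. On $I_\rho$, the functions $F_k$ and $G$ have densities satisfying $\rho\le Kf_k\le1/\rho$ and $\rho\le g\le1/\rho$.

**(A2)** On $I_\rho$, the functions $Kf_k$ and $g$ are Lipschitz with constant $1/\rho$.

Fix such a $G$, and let $\mathcal F$ be the class of all $F=(F_1,\dots,F_K)$ satisfying these conditions. For fixed $K$, comparability of the categories is no additional restriction, since $\rho$ may be decreased. We measure relative error by $K|\widehat F_k-F_k|$.

The positive constants $c,C,n_0$ depend **only on $\rho$** and may change between occurrences. By (A1),
$$ca\le p_k\le Ca,\qquad p_0\ge c\qquad\text{on }I_{\rho/2}.\tag{1}$$

### 3.2. The MLE and Its Block Average

The MLE $\widehat p$ maximizes $\sum_i\log q_{S_i}(T_i)$ over nonnegative, nondecreasing $q_1,\dots,q_K$ with $q_0=1-\sum_kq_k\ge0$. We use any fixed measurable choice of maximizer that is a right-continuous step function, with jumps only at observed thresholds and with $\widehat p_k=0$ before the first one. Set $\widehat F_k=\widehat p_k/r$.

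To average, form $M$ blocks of $m=\lfloor n/M\rfloor$ reports, compute $\widehat F^{(j)}$ on block $j$, and put
$$\bar F_k=\frac1M\sum_{j=1}^M\widehat F_k^{(j)}.$$

### 3.3. A Stability Inequality

Near a fixed threshold, the integrated MLE approximately solves the following deterministic problem. Let $\pi_0,\dots,\pi_K$ be positive and sum to one. Let $Q_1,\dots,Q_K$ be continuous functions on $[-L,L]$.

**Definition 2.** A continuous, piecewise linear $H=(H_0,\dots,H_K)$ is a *$\delta$-fit* of $Q$ if $\sum_s\pi_sH_s=0$ and, for each $k\ge1$:

- $H_k$ is convex;
- the residual $R_k=Q_k-H_k+H_0$ is at least $-\delta$ everywhere;
- $R_k\le\delta$ at every kink of $H_k$.

For $\delta=0$, these are the conditions defining the self-induced minorants of Groeneboom et al. (2008b), restricted to an interval and reparametrized.

**Theorem 1.** *Let $H$ and $\widetilde H$ be $\delta$-fits of the same $Q$, and put $\|H-\widetilde H\|_\infty=\max_{s,x}|H_s(x)-\widetilde H_s(x)|$.*

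1. *If $H=\widetilde H$ at $\pm L$, then $\|H-\widetilde H\|_\infty\le2\delta/\pi_0$.*
2. *Suppose instead that every $H_k$ and $\widetilde H_k$ has a kink in every open subinterval of length $\ell$. Then, with $j=\lfloor(L-|x|)/\ell\rfloor$,*
$$\max_s|H_s(x)-\widetilde H_s(x)|\le\frac{2\delta}{\pi_0}+\frac{(1+\pi_0/2)^{-j/2}}{\sqrt{\min_s\pi_s}}\,\|H-\widetilde H\|_\infty .$$

An exact fit of a function within $\delta$ of $Q$ is a $\delta$-fit of $Q$. Part 1 therefore says that the coupled minorants are Lipschitz in the supremum norm. In our application $\pi_0$ is the censoring probability, so the constant is at most $2e^\epsilon$ for every $K$. Part 2 says that boundary values are forgotten exponentially fast.

## 4. Asymptotic properties

For $t\in I$, define the normalized error vector
$$Z_n=N^{1/3}K\{\widehat F(t)-F(t)\}.$$

**Theorem 2** (Berry–Esseen bound and bias). *Assume (A1) and (A2), and let $t\in I$. The vector $Z_n$ has a limit in distribution, $\mathcal Z$, which is symmetric about zero. If $n\ge n_0$ and $N\ge\log^{20}n$, there is a coupling such that*
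$$\max_k\mathbb E|Z_{n,k}-\mathcal Z_k|\le CN^{-1/3}\log^9n.\tag{2}$$
*For the same $n$ and every $k$,*
$$cN^{-2/3}\le\sup_{F\in\mathcal F}K\,|\mathbb E\widehat F_k(t)-F_k(t)|\le CN^{-2/3}\log^9n.\tag{3}$$

The law of $\mathcal Z$ depends on $K,\epsilon,F,G$ and $t$. Up to the factor $a^{-2/3}$, it is the limit law of Groeneboom et al. (2008b). The bound (2) is uniform in all these quantities. Since $\mathcal Z$ has mean zero, the lower bound in (3) shows that the power of $N$ in (2) cannot be improved.

Next, define the worst-case pointwise risk
$$\mathcal R(M)=\sup_{F\in\mathcal F}K\big[\mathbb E\{\bar F_k(t)-F_k(t)\}^2\big]^{1/2}.$$

**Theorem 3** (Number of blocks). *Assume (A1) and (A2). Let $n\ge n_0$ and $N/M\ge2\log^{20}n$. For every $k$ and $t\in I$,*
$$c\Big\{\frac{1}{M^{1/6}N^{1/3}}+\Big(\frac MN\Big)^{2/3}\Big\}\le\mathcal R(M)\le C\Big\{\frac{1}{M^{1/6}N^{1/3}}+\Big(\frac MN\Big)^{2/3}\log^9n\Big\}.$$
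*For every $F\in\mathcal F$,*
$$\mathbb E\max_k\sup_{t\in I}K|\bar F_k(t)-F_k(t)|\le C\Big\{\frac{\sqrt{\log n}}{M^{1/6}N^{1/3}}+\Big(\frac MN\Big)^{2/3}\log^9n\Big\}.$$
*Every estimator based on the $n$ reports has worst-case pointwise risk at least $cN^{-2/5}$.*

**Remark 1.** If $N\ge\log^{27}n$, the choice $M\asymp N^{2/5}\log^{-54/5}n$ gives $\mathcal R(M)\le CN^{-2/5}\log^{9/5}n$. Consequently, every minimizer of $\mathcal R$ in the range of Theorem 3 satisfies
$$cN^{2/5}\log^{-54/5}n\le M\le CN^{2/5}\log^{27/10}n.$$
For bounded $\epsilon$, the optimal number of blocks is thus $(n\epsilon/K)^{2/5}$ up to logarithms.

Averaging also permits inference without estimating densities or simulating $\mathcal Z$. Let $\widehat\sigma_k(t)$ be the sample standard deviation of the block estimates, and put
$$U_k(t)=\sqrt M\,\{\bar F_k(t)-F_k(t)\}/\widehat\sigma_k(t).$$
Let $\mathcal T$ consist of $n+1$ equally spaced points of $I$, including its endpoints. For independent standard normal multipliers $\eta_j$, let $\widehat q_\alpha$ be the conditional $(1-\alpha)$-quantile of
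$$\max_{k}\max_{t\in\mathcal T}\Big|\frac1M\sum_{j=1}^M\eta_j\{\widehat F^{(j)}_k(t)-\bar F_k(t)\}\Big|.$$

**Theorem 4** (Inference). *Let $n\to\infty$, allowing $K,\epsilon,F,G,k$ and $t\in I$ to vary subject to (A1) and (A2) with fixed $\rho$. Fix $\alpha\in(0,1)$.*

1. *If $M\to\infty$ and $M\le N^{2/5}/\log^{12}n$, then $U_k(t)$ converges in distribution to a standard normal variable.*
2. *If also $M/\log^7n\to\infty$, then*
$$\mathbb P\big(|\bar F_k(t)-F_k(t)|\le\widehat q_\alpha\text{ for all }k\text{ and }t\in I\big)\to1-\alpha,$$
*and $K\widehat q_\alpha=O_p(M^{-1/6}N^{-1/3}\sqrt{\log n})$.*
3. *If $M/N^{2/5}\to\infty$ and $N/M\ge2\log^{20}n$, then $|U_k(t)|\to\infty$ in probability along some sequence of distributions in $\mathcal F$.*

## 5. Implementation

Each block can be fitted with the iterative convex minorant algorithm used by Hu and Liu (2026). The intervals and bands need only the $M$ fitted curves.

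Their algorithm also freezes all curves once the estimated total exceeds one. This does not affect our results. The true total is at most $1-c$ on $I$, so by Lemma 1 below, the cap is reached on $I$ with probability at most $CK\exp\{-c(N/M)^{2/3}\}$ per block. Under our conditions this is smaller than any power of $1/n$.

We report no simulations. The logarithmic exponents have not been optimized and should not be read as finite-sample tuning advice.

## 6. Conclusion and Future Work

For smooth, comparably sized categories, block averaging brings the censored MLE within a logarithmic factor of the minimax rate at interior thresholds. The numbers $n$, $K$ and $\epsilon$ enter only through $N$ and $\log n$.

We have not removed the logarithms or identified the leading constant of the bias. We also do not treat the endpoints, or categories of widely different sizes as $K$ grows. Finally, some smoothness is essential: Banerjee et al. (2019) show that averaging can increase the worst-case risk over classes with only a bounded first derivative.

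## A. Proof of main results

### A.1. Proof of Theorem 1

Give $\mathbb V=\{v\in\mathbb R^{K+1}:\sum_s\pi_sv_s=0\}$ the inner product $\langle v,w\rangle=\sum_s\pi_sv_sw_s$, with norm $|\cdot|$. Put $\kappa=2\delta/\pi_0$ and $\pi_J=\sum_{s\in J}\pi_s$, and define
$$\mathcal P=\Big\{v\in\mathbb V:\ \sum_{s\in J}\pi_sv_s\le\kappa\,\pi_J(1-\pi_J)\ \text{ for all }J\subset\{0,\dots,K\}\Big\}.$$
This polytope contains zero. Taking $J$ to be a singleton or its complement shows that $|v_s|\le\kappa$ on $\mathcal P$.

Let $z=H-\widetilde H$, and let $\bar z(x)$ be the projection of $z(x)$ on $\mathcal P$. Put $y=z-\bar z$ and $\Theta=|y|^2$.

**Step 1: unequal coordinates of $y$ force a gap in $z$.** Suppose that $y_s>y_{s'}$ at some point, and let $e_s$ denote the coordinate vectors. The direction $e_s/\pi_s-e_{s'}/\pi_{s'}$ has positive inner product with $y$, so it is not feasible at $\bar z$. Hence some constraint $J$ with $s\in J$ and $s'\notin J$ is tight at $\bar z$. Comparing it with the constraints for $J\setminus\{s\}$ and $J\cup\{s'\}$ gives
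$$\bar z_s\ge\kappa(1-2\pi_J+\pi_s),\qquad \bar z_{s'}\le\kappa(1-2\pi_J-\pi_{s'}).$$
Therefore $z_s-z_{s'}>\kappa(\pi_s+\pi_{s'})$. If one of the two indices is $0$, this gap exceeds $2\delta$.

Now $z_k-z_0=\widetilde R_k-R_k$. If $y_k>y_0$, it follows that $\widetilde R_k>\delta$, so $\widetilde H_k$ has no kink at that point. The opposite inequality is handled in the same way. Thus
$$y_k\le y_0\text{ at kinks of }\widetilde H_k,\qquad y_k\ge y_0\text{ at kinks of }H_k.\tag{4}$$

**Step 2: $\Theta$ is convex.** The second derivatives $z_s''$ are finite signed measures, with $\pi_0z_0''=-\sum_k\pi_kz_k''$. By (4) and convexity of $H_k$ and $\widetilde H_k$,
$$\langle y,z''\rangle=\sum_k\pi_k(y_k-y_0)(H_k''-\widetilde H_k'')\ge0.$$
The squared distance to a closed convex set is continuously differentiable, and $\Theta'=2\langle y,z'\rangle$. The map $z\mapsto y$ is firmly nonexpansive, so $y$ is Lipschitz and $\langle y',z'\rangle\ge|y'|^2$ almost everywhere. Hence, as measures,
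$$\Theta''\ge2|y'|^2\,dx.\tag{5}$$
Under the hypothesis of part 1, the nonnegative convex function $\Theta$ vanishes at both endpoints. It therefore vanishes identically, and $z(x)\in\mathcal P$ for all $x$. This proves part 1.

**Step 3: exponential decay.** For $v\in\mathbb V$, Cauchy–Schwarz gives $\pi_0v_0^2\le(1-\pi_0)|v|^2$. Hence
$$|v|^2\le\sum_k\pi_k(v_k-v_0)^2=|v|^2+v_0^2\le|v|^2/\pi_0.$$
Let $|x|\le L-\ell$ and $E=[x-\ell/2,x+\ell/2]$. By (4) and the hypothesis on kinks, each $y_k-y_0$ has a zero in $E$. Consequently,
$$\Theta(x)\le\ell\int_E\sum_k\pi_k(y_k'-y_0')^2\le\frac{\ell}{\pi_0}\int_E|y'|^2.$$
Together with (5), this yields
$$\Theta(x+\ell)+\Theta(x-\ell)-2\Theta(x)\ge\frac\ell2\,\Theta''(E)\ge\pi_0\Theta(x).$$
So one of the values $\Theta(x\pm\ell)$ is at least $(1+\pi_0/2)\Theta(x)$. Iterating $j$ times, and using $0\in\mathcal P$, gives
$$\Theta(x)\le(1+\pi_0/2)^{-j}\|z\|_\infty^2.$$
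Since $|z_s|\le\kappa+(\Theta/\pi_s)^{1/2}$, part 2 follows. ∎

### A.2. A tail bound uniform in the number of categories

Let $V_s(t)=\#\{i:T_i\le t,\ S_i=s\}$ and $V=\sum_sV_s$. Order the reports by their almost surely distinct thresholds. Write $q_{s,i}=\widehat p_s(T_i)$ and $q_{k,0}=0$.

The likelihood is concave and the constraints are linear. Hence there are Karush–Kuhn–Tucker multipliers $\lambda_{k,i}\ge0$ for $q_{k,i+1}\ge q_{k,i}$, $0\le i<n$, and $\nu\ge0$ for $q_{0,n}\ge0$. Set $\lambda_{k,n}=0$. With the convention $0/0=0$, stationarity reads
$$\lambda_{k,i}-\lambda_{k,i-1}=\frac{\mathbf 1\{S_i=k\}}{q_{k,i}}-\alpha_i,\qquad \alpha_i=\frac{\mathbf 1\{S_i=0\}}{q_{0,i}}+\nu\mathbf 1\{i=n\}.\tag{6}$$
Complementary slackness gives $\lambda_{k,i}(q_{k,i+1}-q_{k,i})=0$ and $\nu q_{0,n}=0$. Define the step functions $\lambda_k(t)=\lambda_{k,V(t)}$ and $A(t)=\sum_{T_i\le t}\alpha_i$.

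**Lemma 1.** *Under (A1), for $N\ge1$, $t\in I_{\rho/4}$ and $x>0$,*
$$\mathbb P\big(K|\widehat F_k(t)-F_k(t)|>x\big)\le C\exp\{-cN^{2/3}\min(x,1)^2\}.$$

*Proof.* **Step 1: deterministic bounds.** Multiply (6) by $q_{k,i}$ and sum by parts. Complementary slackness gives
$$V_k(t)-\int_{[0,t]}\widehat p_k\,dA=\widehat p_k(t)\lambda_k(t).$$
Summing over $k$ and using $q_{0,i}\alpha_i=\mathbf 1\{S_i=0\}$, we obtain
$$B:=V-A=\sum_k\widehat p_k\lambda_k\ge0.$$

For $\beta>0$, let $i^*\in\{0,\dots,n\}$ be the last index with $q_{k,i^*}\le\beta$. Take any $\tau$ with $V(\tau)=i^*$. Then $\lambda_k(\tau)=0$, and for every $t$,
$$(V_k-\beta A)(t)-(V_k-\beta A)(\tau)=\widehat p_k(t)\lambda_k(t)+\int_\tau^t(\widehat p_k-\beta)\,dA.$$
The oriented integral is nonnegative. Put $D_\beta=V_k-\beta V$. Since $B(\tau)\ge0$, it follows that
$$D_\beta(\tau)-D_\beta(t)+\widehat p_k(t)\lambda_k(t)\le\beta B(t).\tag{7}$$
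Take $\beta=p_k(t)$ and define $\Gamma_k(t)=D_\beta(t)-\min D_\beta$. Then (7) gives $\widehat p_k(t)\lambda_k(t)\le\Gamma_k(t)+p_k(t)B(t)$. Summing over $k$,
$$0\le B(t)\le\frac1{p_0(t)}\sum_k\Gamma_k(t).\tag{8}$$
The right side does not involve the MLE.

**Step 2: fluctuations.** Fix $t_1\in I_{\rho/2}$. Put $\beta=p_k(t_1)$ and $D(u)=D_\beta(u)-D_\beta(t_1)$. By (A1) and monotonicity of $p_k$,
$$\mathbb ED(u)\ge c_1N(u-t_1)^2\qquad\text{for all }u\in[0,1],$$
where $c_1>0$ depends only on $\rho$.

Consider a centered empirical counting process on an interval whose expected count is at most $\mu$. Its supremum in absolute value exceeds $b$ with probability at most $C\exp\{-cb^2/(\mu+b)\}$. This follows from Bernstein's inequality for the total count and the Dvoretzky–Kiefer–Wolfowitz inequality conditional on that count.

Within distance $w$ of $t_1$, the expected counts of $V_k$ and $V$ are at most $CNw$ and $Cnw$. Apply the preceding bound for $w=x,2x,4x,\dots$, where $0<x\le1$. Outside an event of probability $Ce^{-cNx^3}$,
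$$|D(u)-\mathbb ED(u)|\le\tfrac12c_1N\max(x,|u-t_1|)^2\qquad\text{for all }u.$$
When this holds,
$$\Gamma_k(t_1)\le\tfrac12c_1Nx^2,\qquad \inf_{|u-t_1|\ge x}D(u)\ge\tfrac12c_1Nx^2.\tag{9}$$
For larger deviations, use $\Gamma_k(t_1)\le V_k(1)+CN$, where $V_k(1)$ is binomial with mean at most $CN$. Together these bounds show that $\Gamma_k(t_1)$ has sub-exponential norm at most $CN^{1/3}$. By (1), (8) and the triangle inequality, so does $\beta B(t_1)$, because $\beta K\le C$.

**Step 3: conclusion.** Let $N^{-1/3}\le x\le\rho/4$. If $\widehat p_k(t)>p_k(t+x)$, take $t_1=t+x$; then $\tau<t$. If $\widehat p_k(t)\le p_k(t-x)$, take $t_1=t-x$; then we may choose $\tau\ge t$.

In both cases $|\tau-t_1|\ge x$. By (7), either (9) fails or $\beta B(t_1)\ge c_1Nx^2/2$. This has probability at most $C\exp(-cN^{2/3}x^2)$. Since $|p_k(t\pm x)-p_k(t)|\le ax/\rho$, the lemma follows after adjusting constants. ∎

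We also use the deterministic bound $K|\widehat F_k-F_k|\le2n$, valid when $N\ge1$.

### A.3. The MLE as an approximate fit

Assume (A1), (A2), $n\ge n_0$ and $N\ge\log^{20}n$. Fix $t\in I$, and put
$$h=N^{-1/3},\qquad L=\log^2n,\qquad \gamma=g(t),$$
$$\pi_s=p_s(t),\qquad b_s=p_s'(t)/\pi_s,\qquad \sigma_s^2=a/(\pi_s\gamma).$$
For $k\ge1$, both $b_k$ and $\sigma_k$ lie in $[c,C]$. Also $|b_0|+\sigma_0\le C$. Define
$$\theta_s(x)=\frac{\widehat p_s(t+hx)-\pi_s}{h\pi_s}.$$
Then $\sum_s\pi_s\theta_s=0$ and $Z_{n,k}=KF_k(t)\theta_k(0)$.

Given independent standard two-sided Brownian motions $W_0,\dots,W_K$, put
$$N_k=\sigma_kW_k-\sigma_0W_0,\qquad Q_k(x)=N_k(x)+(b_k-b_0)x^2/2.$$
The Brownian motion $N_k$ has variance parameter in $[c,C]$. The law of $Q$ does not depend on $n$.

**Lemma 2.** *The sample and $W$ can be coupled so that the following hold with probability at least $1-Cn^{-10}$.*

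1. *$|\theta_s(x)-b_sx|\le C\sqrt{\log n}$ for all $s$ and $|x|\le L$.*
2. *Some primitive $H$ of $\theta$ is a $\delta$-fit of $Q$ on $[-L,L]$, with $\delta=ChL^3$.*
3. *Each $H_k$ has a kink in every open subinterval of length $C\sqrt{\log n}$, and $\|H\|_\infty\le n$.*

*Proof.* Apply Lemma 1 on a grid of mesh $h$, and take a union bound over the grid and the $K\le n$ categories. By monotonicity, $|\widehat p_k-p_k|\le Cah\sqrt{\log n}$ throughout $[t-hL,t+hL]$. Summing gives $|\widehat p_0-p_0|\le Ch\sqrt{\log n}$. By (A2),
$$p_s(t+hx)/\pi_s=1+hb_sx+O(h^2L^2).$$
This proves part 1. Since $b_k\ge c$, it also proves the assertion about kinks.

**The noise.** With oriented intervals when $x<0$, let
$$\xi_s(x)=\frac{(V_s-\mathbb EV_s)(t,t+hx]}{n\gamma h^2\pi_s}.$$
We use the theorem of Komlós, Major and Tusnády (1975). For a continuous real random variable, it couples the centered empirical counts with $\sqrt n$ times a Brownian bridge, with uniform error at most $C\log n$ outside an event of probability $n^{-10}$.

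Apply it to $2S+T$. Write the bridge as $\mathbb W(E)-P(E)\mathbb W(\text{all})$, where $\mathbb W$ is white noise with intensity $P$, the law of $(T,S)$. On $[-L,L]$, define the independent Brownian motions
$$W_s(x)=h^{-1/2}\int_{(t,t+hx]\times\{s\}}(p_sg)^{-1/2}\,d\mathbb W .$$
There are three contributions to $\xi_s$.

- The coupling error is $O(h\log n)$, because $n\pi_s\ge cN=ch^{-3}$.
- The white noise contributes $\sigma_s\int_0^x\{1+O(hL)\}\,dW_s$, with a deterministic integrand. By the Gaussian maximal inequality, this is $\sigma_sW_s(x)+O(hL\sqrt{L\log n})$.
- The bridge correction is $-\zeta\{x+O(hL^2)\}$, where $\zeta=\mathbb W(\text{all})/(h\sqrt n)$ does not depend on $s$. Since $h\sqrt n\ge1$, we have $|\zeta|\le C\sqrt{\log n}$.

All these bounds hold simultaneously with the stated probability. Thus, uniformly in $s$ and $|x|\le L$,
$$\xi_s(x)=\sigma_sW_s(x)-\zeta x+O(hL^3),\qquad |\xi_s(x)|\le CL\sqrt{\log n}.$$

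**The score.** The monotone function $\pi_s/\widehat p_s-1$ has supremum and variation $O(hL)$ on the window. Moreover,
$$p_s/\widehat p_s-1=-h(\theta_s-b_sx)+O(h^2L^2).$$
Split $dV_s$ into its mean and its centered part, and integrate the centered part by parts. This gives
$$\frac1{n\gamma h^2}\int_{(t,t+hx]}\frac{dV_s}{\widehat p_s}
=\frac{G(t+hx)-G(t)}{\gamma h^2}-\zeta x+\sigma_sW_s(x)+\frac{b_sx^2}{2}-\int_0^x\theta_s+O(hL^3).$$
The first two terms on the right are the same for every $s$.

Put $\Lambda_k(x)=\lambda_k(t+hx)/(n\gamma h^2)$. Choose the integration constants in $H$ so that
$$\sum_s\pi_sH_s=0,\qquad H_k(0)-H_0(0)=-\Lambda_k(0).$$
The multiplier $\nu$ contributes nothing on the window, since $\widehat p_0>0$ there. Subtract the score expansion for $s=0$ from that for $s=k$, and use (6). We obtain
$$|Q_k-H_k+H_0-\Lambda_k|\le ChL^3.$$
Now $\Lambda_k\ge0$, and its left limit vanishes at every jump of $\theta_k$. This proves part 2.

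At any kink of $H_k$, we have $|H_k-H_0|\le|Q_k|+\delta$. Together with part 1, this bounds $H_k-H_0$ on the whole window by a power of $\log n$. Since $H_0=-\sum_k\pi_k(H_k-H_0)$, part 3 follows. ∎

### A.4. Variance and lower bounds

**Lemma 3.** *Assume (A1) and (A2), and fix $k$ and $t\in I$.*

1. *If $N\ge1$, every estimator $\widetilde F_k(t)$ satisfies $\sup_{\mathcal F}K^2\mathbb E\{\widetilde F_k(t)-F_k(t)\}^2\ge cN^{-4/5}$.*
2. *If $n\ge n_0$ and $N\ge\log^{20}n$, then $\mathbb EZ_{n,k}^4\le C$ and $c\le\operatorname{Var}Z_{n,k}\le C$ for every $F\in\mathcal F$.*
3. *Under the conditions of part 2, $\sup_{\mathcal F}K|\mathbb E\widehat F_k(t)-F_k(t)|\ge cN^{-2/3}$.*

*Proof.* Fix a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)>0$ and $|\psi|,|\psi'|,|\psi''|\le\rho/2$. For $j\in\{1,2\}$ and $\omega\le\rho/2$, perturb only category $k$:
$$F_k^\pm=F_k\pm K^{-1}\omega^j\psi\big((\cdot-t)/\omega\big).$$
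By (1), the likelihood ratio of the $n$ reports has second moment at most $\exp(CN\omega^{2j+1})$ under $F$.

For part 1, start from $F_l(u)=u/K$ for all $l$, and take $j=2$ and $\omega=cN^{-1/5}$. Both alternatives belong to $\mathcal F$. Le Cam's two-point bound gives the claim.

For part 2, the upper bounds follow from Lemma 1 and the deterministic bound after it. For the lower bound, take $j=1$ and $\omega=DN^{-1/3}$, with $D$ a large constant. Both alternatives satisfy (A1) with $\rho/2$ in place of $\rho$. By Lemma 1, the event $\{\pm Z_{n,k}\ge D\psi(0)/2\}$ has probability at least $1/2$ under $F^\pm$, where $Z_{n,k}$ remains centered at $F_k(t)$. By Cauchy–Schwarz, each of the two events has probability at least $\exp(-CD^3)/4$ under $F$. Hence the variance is at least $c$.

For part 3, denote the supremum by $\beta^*$. Average $\lceil DN^{2/3}\rceil$ independent copies of the MLE, and apply part 1 to the combined sample. For every $D\ge1$, part 2 gives
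$$(\beta^*)^2+CD^{-1}N^{-4/3}\ge cD^{-4/5}N^{-4/3}.$$
A sufficiently large constant $D$ proves the claim. ∎

### A.5. Proof of Theorem 2

**Step 1: comparing two fits.** Let $\theta$ come from a sample of size $n$. Let $\widetilde\theta$ come from a sample of size $n'\in[n,2n]$, with its own value of $h$. By gluing the couplings of Lemma 2, we may use the same $W$ for both.

Let $\Omega$ be the event that the conclusions of Lemma 2 hold for both samples. On $\Omega$, their primitives are $\delta$-fits of the same $Q$ on $[-L,L]$. Apply Theorem 1 with $\ell=C\sqrt{\log n}$. We have $\pi_0\ge c$, $\min_s\pi_s\ge c/n$ and $L/\ell\ge c\log^{3/2}n$, so the boundary term is negligible. Hence
$$\max_k\sup_{|x|\le1}|H_k(x)-\widetilde H_k(x)|\le C\delta\qquad\text{on }\Omega.\tag{10}$$

Fix $k$, and let $d$ be the distance from zero to the nearest kink of $H_k$. For $0<w<\min(d,1)$, the function $\theta_k$ is constant on $[-w,w]$, while $\widetilde\theta_k$ is nondecreasing. Therefore
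$$\frac1w\int_{-w}^0(\widetilde\theta_k-\theta_k)\le\widetilde\theta_k(0)-\theta_k(0)\le\frac1w\int_0^w(\widetilde\theta_k-\theta_k).$$
By (10) and part 1 of Lemma 2,
$$|\theta_k(0)-\widetilde\theta_k(0)|\le C\min\Big\{\sqrt{\log n},\ \frac{\delta}{\min(d,1)}\Big\}\qquad\text{on }\Omega.\tag{11}$$

**Step 2: a nearby kink is unlikely.** We show that
$$\mathbb P(\Omega,\ d\le w)\le Cw\log^2n\qquad(\delta\le w\le1/2).\tag{12}$$
On $\Omega$, the function $R_k-N_k$ is Lipschitz with constant $b=C\sqrt{\log n}$. If $x_0\in[-w,w]$ is a kink of $H_k$, Definition 2 gives
$$N_k(x)-N_k(x_0)\ge-2\delta-b|x-x_0|\qquad(|x|\le1).$$
Outside an event of probability $n^{-10}$, the oscillation of $N_k$ on $[-w,w]$ is at most $C\sqrt{w\log n}$. With $\eta=C\sqrt{w\log n}$, we then have both
$$N_k(w+u)-N_k(w)+bu\ge-\eta\quad\text{and}\quad N_k(-w-u)-N_k(-w)+bu\ge-\eta$$
for all $u\in[0,1/2]$.

These two events are independent. For standard Brownian motion with drift $b\ge0$, the probability of staying above $-\eta$ until time $u$ is
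$$\Phi\Big(\frac{bu+\eta}{\sqrt u}\Big)-e^{-2b\eta}\,\Phi\Big(\frac{bu-\eta}{\sqrt u}\Big)\le\frac{\eta}{\sqrt u}+2b\eta,$$
where $\Phi$ is the standard normal distribution function. After rescaling, each of our two events therefore has probability at most $C\sqrt w\log n$. This proves (12).

Combine (11) and (12) over the $O(\log n)$ dyadic ranges of $d$ between $\delta$ and $1/2$. The range $d\le\delta$ contributes at most $C\delta\log^{5/2}n$. Off $\Omega$, both values in (11) are at most $Cn^{4/3}$ in absolute value. We conclude that
$$\max_k\mathbb E|\theta_k(0)-\widetilde\theta_k(0)|\le C\delta\log^3n\le Ch\log^9n.\tag{13}$$

**Step 3: convergence.** By (13), the laws of $Z_n$ and $Z_{n'}$ can be coupled with coordinatewise mean error at most $CN^{-1/3}\log^9n$ whenever $n\le n'\le2n$. Glue these couplings along $n,2n,4n,\dots$. The errors are summable, with total at most $CN^{-1/3}\log^9n$. The sequence therefore converges in $L^1$ to a vector $\mathcal Z$ satisfying (2). The comparison for intermediate values of $n'$ shows that the law of $\mathcal Z$ does not depend on the starting value of $n$.

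**Step 4: symmetry and bias.** Take two samples of size $n$. Couple the first to $W$ and the second to its time reversal $W(-\,\cdot)$. If $\widetilde H$ is a $\delta$-fit of $Q(-\,\cdot)$, then $\widetilde H(-\,\cdot)$ is a $\delta$-fit of $Q$. Its slope at zero is $-\widetilde\theta(0)$, since almost surely no observed threshold equals $t$.

Steps 1 and 2 apply without change and give
$$\max_k\mathbb E|\theta_k(0)+\widetilde\theta_k(0)|\le Ch\log^9n.$$
The vectors $\theta(0)$ and $\widetilde\theta(0)$ have the same law. Hence $|\mathbb EZ_{n,k}|\le CN^{-1/3}\log^9n$, which is the upper bound in (3). Letting $n\to\infty$ shows that $\mathcal Z$ is symmetric. The lower bound in (3) is part 3 of Lemma 3. ∎

### A.6. Proof of Theorem 3

Write $N_*=ma$ for the effective size of a block. Then $N/(2M)\le N_*\le N/M$ and $N_*\ge\log^{20}n$.

The average has the same bias as one block, and $1/M$ times its variance. By Theorem 2 and Lemma 3, its relative variance is of exact order
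$$M^{-1}N_*^{-2/3}\asymp M^{-1/3}N^{-2/3},$$
and its worst-case relative bias lies between $cN_*^{-2/3}$ and $CN_*^{-2/3}\log^9n$. This proves the bounds on $\mathcal R(M)$. The bound for arbitrary estimators is part 1 of Lemma 3.

For the uniform bound, define
$$X_{j,k,t}=N_*^{1/3}K\{\widehat F_k^{(j)}(t)-F_k(t)\},\qquad t\in\mathcal T,$$
and clip these variables to $[-N_*^{1/3},N_*^{1/3}]$. By Lemma 1, each is changed with probability at most $n^{-100}$. Since $|X_{j,k,t}|\le2n^{4/3}$, clipping has negligible effect on all means, variances and expected maxima used here.

Again by Lemma 1, the clipped variables have sub-Gaussian norm at most $C$. They are independent across $j$, and there are at most $n(n+1)$ pairs $(k,t)$. The expected maximum of their absolute centered averages is therefore at most $C\sqrt{\log n/M}$. Add the bias bound and rescale.

Finally, $\bar F_k$ is nondecreasing and $KF_k$ is Lipschitz on $I$. Passing from $\mathcal T$ to $I$ thus adds at most $C/n$ to the relative error. ∎

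### A.7. Proof of Theorem 4

In parts 1 and 2, the hypotheses imply $N/M\ge2\log^{20}n$ for large $n$. By Theorem 2,
$$\sqrt M\max_{k}\sup_{t\in I}|\mathbb EX_{1,k,t}|\le CM^{5/6}N^{-1/3}\log^9n\le C/\log n.\tag{14}$$
By Lemma 3, the block errors have bounded fourth moments and variances in $[c,C]$. Lyapunov's theorem, consistency of the sample variance and (14) prove part 1.

For part 2, we use Proposition 2.1, Corollary 4.2 and Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017), in the following form. Let $X_1,\dots,X_M$ be i.i.d. centered vectors in $\mathbb R^D$, with coordinate variances at least $c$ and sub-exponential norms at most $C$. Let $\mathcal G$ be a centered Gaussian vector with the same covariance. If $\log^7(DM)=o(M)$, then:

- the Kolmogorov distance between the laws of $\|M^{-1/2}\sum_jX_j\|_\infty$ and $\|\mathcal G\|_\infty$ tends to zero;
- the same holds in probability for the conditional law of $\|M^{-1/2}\sum_j\eta_j(X_j-\bar X)\|_\infty$;
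- $\|\mathcal G\|_\infty$ lies in any interval of length $w$ with probability at most $Cw\sqrt{\log(2D)}$.

Apply this to the centered, clipped vectors of Section A.6, for which $D=K(n+1)$. With probability tending to one, clipping changes no coordinate. On the scale of $M^{-1/2}\sum_jX_j$, the bias is $O(1/\log n)$ by (14), and passing from $\mathcal T$ to $I$ costs $O(n^{-1/2})$. Both are $o(1/\sqrt{\log D})$, so neither changes the limiting coverage.

The bootstrap quantile, on this scale, lies between the $(1-\alpha-o(1))$- and $(1-\alpha+o(1))$-quantiles of $\|\mathcal G\|_\infty$ with probability tending to one. Hence the coverage tends to $1-\alpha$. These Gaussian quantiles are $O(\sqrt{\log n})$, which gives the stated width.

For part 3, use Lemma 3 to choose distributions in $\mathcal F$ with $|\mathbb EX_{1,k,t}|\ge cN_*^{-1/3}$. Then
$$\sqrt M\,|\mathbb EX_{1,k,t}|\ge cM^{5/6}N^{-1/3}\to\infty.$$
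The centered sum $M^{-1/2}\sum_j(X_{j,k,t}-\mathbb EX_{1,k,t})$ and the sample standard deviation of the $X_{j,k,t}$ are both $O_p(1)$. Therefore $|U_k(t)|\to\infty$ in probability. ∎
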